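\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\begin{document}

\title{\textbf{The Propensity to Disrupt in Convex Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A coalition's propensity to disrupt is the ratio of what the other players lose to what the coalition itself loses when it abandons an agreement. We show that in every convex game with $n\geqslant 2$ players the Nucleolus keeps this ratio at most $n-1$ for all coalitions. No allocation rule can guarantee a smaller bound. On the same games the worst case of the Shapley value is exactly $\binom{n}{\lfloor n/2\rfloor}-1$, and no additive or marginalist value does better. The bound $n-1$ is also attained on convex games by an explicit population monotonic value and by a coalitionally monotonic one. A further value has both monotonicity properties and, on integer convex games, a bound polynomial in $n$ and the logarithm of the total surplus. Finally, we show that the bound for the Nucleolus fails exponentially on exact games, and that minimising the largest propensity in a given convex game can require exponentially many coalitional worths.
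\end{abstract}

\begin{description}
\item[Keywords:] Convex game; propensity to disrupt; Nucleolus; Shapley value; population monotonicity.
\item[JEL classification:] C71
\end{description}

\section{Introduction: Gately's problem for coalitions}

A Core allocation can still invite threats. A party that loses little by walking away, while inflicting a large loss on the others, can credibly demand more. \citet{Gately1974} measured this by the ratio of the two losses, the \emph{propensity to disrupt}, and proposed to keep it small for each of the three players in his application. \citet{LV1976} extended the ratio to all coalitions of an $n$-player game, and defined the \emph{Disruption Nucleolus} by minimising these ratios lexicographically.

Equalising only the individual propensities gives the Gately value, whose uniqueness was settled by \citet{SA2019}. \citet{GM2023} prove that with three players it lies in the Core whenever the Core is non-empty. They also compare it with the Nucleolus and the Shapley value, and give a convex five-player game in which it leaves the Core. Three players are special because every proper coalition is then a singleton or the complement of one.

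This leaves Gately's underlying question for larger games: how small can the propensities of \emph{all} coalitions be kept, and which allocation rules achieve this? We answer it, in the worst case, for convex games.

\paragraph{The Nucleolus attains the best possible bound}

In the unanimity game of $n$ players, every imputation leaves some player with a propensity of at least $n-1$. Our main result, Theorem \ref{thm:main}, is that the Nucleolus $\mathcal N(v)$ of a convex game never exceeds this level. Equivalently,
\[
\sum_{i\in S}\mathcal N_i(v)\;\geqslant\; v(S)+\frac1n\,\bigl[\,v(N)-v(S)-v(N\setminus S)\,\bigr]\qquad\text{for every }S\subseteq N .
\]
So each coalition receives at least one $n$-th of the surplus that it creates together with its complement. The Nucleolus is defined by absolute losses, with no reference to Gately's ratios. Nevertheless, on convex games it has the same worst case as a rule designed to minimise them.

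Two earlier results are close to this one. \citet{MV2004} show that the Talmud rule secures each claimant one $n$-th of her truncated claim. That rule is the Nucleolus of a convex game \citep{AM1985}, so their guarantee follows from the singleton case of our inequality. Furthermore, we observe that the classical Minkowski--Radon inequality gives the bound $n-1$ for the centroid of the Core. That argument rests on volumes and does not apply to the Nucleolus. Our proof is combinatorial and builds on the analysis of the Kernel by \citet{MPS1972}.

\paragraph{Additivity, monotonicity and the Shapley value}

The Shapley value of a convex game is commonly regarded as a central point of the Core. In Gately's sense it can be far from central: its worst case is $\binom{n}{\lfloor n/2\rfloor}-1$. We show that additivity alone, or the marginality axiom of \citet{Young1985} alone, forces a worst case at least this large.

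The Shapley value also has two monotonicity properties that make it attractive in applications, and these are much cheaper. Population monotonicity \citep{Sprumont1990} is compatible with the optimal bound $n-1$, and so is coalitional monotonicity. Both together are compatible with a bound that is polynomial in $n$ and in the logarithm of the total surplus, provided that worths are integers. We leave open whether the dependence on the surplus can be removed.

Two further results delimit the main theorem. Convexity cannot be weakened to exactness, and the game-by-game minimum sought by Littlechild and Vaidya cannot be found from polynomially many worths, even in convex games.

\paragraph{Structure of the paper}

Section 2 compares three solutions in a four-player example. Section 3 defines the disruption of an allocation. Section 4 treats the Nucleolus and the Shapley value, and Section 5 constructs the monotonic values. Section 6 contains the two negative results.

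\section{An illustrative example: Connecting two power systems}

Regions 1 and 2 can jointly operate a hydroelectric plant. It is worth 12 in isolation, and 18 if region 3 or region 4 provides reserve capacity. Regions 3 and 4 can jointly operate a thermal plant worth 12. This gives the convex game
\begin{align*}
&v(12)=v(34)=v(134)=v(234)=12,\\
&v(123)=v(124)=18,\qquad v(1234)=30,
\end{align*}
with all other worths zero. Connecting the systems $\{1,2\}$ and $\{3,4\}$ creates a surplus of 6. The three solutions divide it as follows.

\begin{center}
\begin{tabular}{lcccc}
\hline
& Allocation & To $\{1,2\}$ & To $\{3,4\}$ & Largest propensity\\
\hline
Gately value & $(9,\,9,\,6,\,6)$ & 6 & 0 & $\infty$\\
Shapley value & $(8.5,\,8.5,\,6.5,\,6.5)$ & 5 & 1 & $5$\\
Nucleolus & $(7.5,\,7.5,\,7.5,\,7.5)$ & 3 & 3 & $5/3$\\
\hline
\end{tabular}
\end{center}

\noindent
All three allocations are in the Core. At the Gately value each individual region has a propensity of 1, yet regions 3 and 4 can jointly inflict a loss of 6 at no cost to themselves. The Shapley value gives them the surplus only when regions 1 and 2 arrive first, which happens in one sixth of the orders. With more players such a probability can be exponentially small. At the Nucleolus the largest propensity is that of $\{1,2,3\}$ and $\{1,2,4\}$, and it is below $n-1=3$.

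\section{Convex games and the disruption of an allocation}

A \emph{game} on a set $N$ of $n$ players is a function $v\colon 2^N\to\mathbb R$ with $v(\varnothing)=0$. We write $v_i=v(\{i\})$, $M_i=v(N)-v(N-i)$ and $x(S)=\sum_{i\in S}x_i$. The unanimity game $u_T$ has worth 1 on the supersets of $T\neq\varnothing$ and worth 0 elsewhere. Every game has a unique expansion $v=\sum_T\Delta_Tu_T$. We say that $S$ \emph{splits} $B$ if both $B\cap S$ and $B\setminus S$ are non-empty.

An \emph{allocation} is a vector $x\in\mathbb R^N$ with $x(N)=v(N)$. The \emph{loss} of $S$ from abandoning $x$ and the \emph{joint surplus} of $S$ and its complement are
\[
\ell_x(S)=x(S)-v(S)\qquad\text{and}\qquad w(S)=v(N)-v(S)-v(N\setminus S).
\]
Thus $w(S)=\ell_x(S)+\ell_x(N\setminus S)$. The \emph{Core} $C(v)$ consists of the allocations with $\ell_x\geqslant0$.

A game is \emph{convex} if $v(S)+v(T)\leqslant v(S\cup T)+v(S\cap T)$ for all $S,T$. Then $\ell_x$ satisfies the reverse inequality, that is, it is \emph{submodular}. A game is \emph{exact} if for every $S$ there is some $y\in C(v)$ with $y(S)=v(S)$. In an exact game $w(S)=\max_{y\in C(v)}\ell_y(S)\geqslant0$.

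A \emph{value} assigns an allocation to every convex game. The \emph{Shapley value} $\phi(v)$ is the average of the vectors of marginal contributions over all orders of the players \citep{Shapley1953}. The \emph{Nucleolus} $\mathcal N(v)$ lexicographically maximises the increasingly ordered vector of losses, among the allocations with $x_i\geqslant v_i$ for all $i$. We use the following known facts.

\begin{lemma}\label{lem:known}\hfill
\begin{enumerate}
\item \emph{\citep{Shapley1971}} In a convex game every vector of marginal contributions is in the Core. Hence the game is exact and $\phi(v)\in C(v)$.
\item \emph{\citep{Schmeidler1969}} If $C(v)\neq\varnothing$, then $\mathcal N(v)\in C(v)$.
\item \emph{\citep{MPS1972}} In a convex game, $\mathcal N(v)$ is the unique allocation $x$ such that $s_{ij}=s_{ji}$ for all $i\neq j$, where $s_{ij}=\min\{\ell_x(X)\mid i\in X,\ j\notin X\}$.
\end{enumerate}
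\end{lemma}

\paragraph{Measuring disruption}

The propensity to disrupt of $S$ at $x$ is $d(S,x)=\ell_x(N\setminus S)/\ell_x(S)$. The next definition bounds these ratios without dividing by zero. Whenever we speak of disruption we assume that $n\geqslant2$.

\begin{definition}
Let $v$ be exact. The \textbf{disruption} $D(v,x)$ of an allocation $x$ is the least $\delta\geqslant1$ such that $\ell_x(N\setminus S)\leqslant\delta\,\ell_x(S)$ for all $S\subseteq N$ or, equivalently,
\begin{equation}\label{eq:D}
x(S)\geqslant v(S)+\frac{w(S)}{1+\delta}\qquad\text{for all }S\subseteq N .
\end{equation}
If there is no such $\delta$, then $D(v,x)=\infty$.
\end{definition}

\noindent
The restriction $\delta\geqslant 1$ is harmless, because complementary coalitions have reciprocal propensities. Finite disruption implies membership of the Core. In fact, disruption measures how asymmetric the Core is about $x$.

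\begin{lemma}\label{lem:geo}
Let $v$ be exact and $\delta\geqslant1$. Then $D(v,x)\leqslant\delta$ if and only if $x+(x-y)/\delta\in C(v)$ for all $y\in C(v)$.
\end{lemma}

\begin{proof}
The second condition states that $(1+\delta)\,\ell_x(S)\geqslant\ell_y(S)$ for all $S$ and all $y\in C(v)$. Maximising over $y$ gives (\ref{eq:D}).
\end{proof}

\noindent
The Minkowski--Radon inequality states that the centroid $c$ of a compact convex set $K$ of dimension at most $m$, where $m\geqslant 1$, satisfies $c+(c-y)/m\in K$ for all $y\in K$ \citep[see][]{Grunbaum1963}. Hence the centroid of the Core, introduced as a solution by \citet{GS2007}, has disruption at most $n-1$ in every exact game. The next example shows that this level cannot be lowered.

\begin{example}\label{ex:k}
Let $2\leqslant k\leqslant n$ and let $v=\sum_{|T|=k}\Delta_Tu_T\neq0$ with all $\Delta_T\geqslant0$. On such games the Gately and Shapley values coincide \citep{GM2023}, and both give player $i$ the amount $M_i/k$. A coalition $S$ receives at least $\Delta_T/k$ from each $T$ that it splits, and $w(S)$ is the sum of these $\Delta_T$. So the disruption is at most $k-1$.

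Conversely, $\sum_iw(\{i\})=k\,v(N)$. Adding (\ref{eq:D}) over the singletons shows that every allocation has disruption at least $k-1$. In particular, $D(u_N,x)\geqslant n-1$ for every allocation $x$.
\end{example}

\section{The Nucleolus and the Shapley value}

\subsection{The disruption of the Nucleolus}

Call $\ell\colon2^N\to\mathbb R_+$ a \emph{balanced loss function} if it is submodular, $\ell(\varnothing)=\ell(N)=0$, and the numbers $s_{ij}=\min\{\ell(X)\mid i\in X,\ j\notin X\}$ satisfy $s_{ij}=s_{ji}$. Since $\ell\geqslant0$, both $\ell(X\cup Y)$ and $\ell(X\cap Y)$ are at most $\ell(X)+\ell(Y)$.

Two operations preserve balanced loss functions and leave the numbers $s_{ij}$ unchanged. The first is complementation, $X\mapsto\ell(N\setminus X)$. The second is reduction to a non-empty $P\subseteq N$:
\begin{equation}\label{eq:red}
\ell^P(X)=\min\{\ell(Z)\mid Z\subseteq N,\ Z\cap P=X\}\qquad\text{for }X\subseteq P .
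\end{equation}
Submodularity of $\ell^P$ follows by taking the union and intersection of two minimisers. The choices $Z=\varnothing$ and $Z=N$ give $\ell^P(\varnothing)=\ell^P(P)=0$.

The following dichotomy is known from the study of the Kernel and Nucleolus of convex games \citep{MPS1972,AI1998}. We include a proof.

\begin{lemma}\label{lem:part}
Let $\ell$ be a balanced loss function, let $n\geqslant2$, and let $\mu=\min\{\ell(X)\mid\varnothing\neq X\neq N\}$. There is a partition $\mathcal P$ of $N$ into at least two parts such that $\ell(P)=\mu$ for all $P\in\mathcal P$, or $\ell(N\setminus P)=\mu$ for all $P\in\mathcal P$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the family of non-empty proper coalitions with loss $\mu$. Submodularity and $s_{ij}=s_{ji}$ give two properties.
\begin{itemize}
\item[(i)] If $X,Y\in\mathcal F$, $X\cap Y\neq\varnothing$ and $X\cup Y\neq N$, then $X\cap Y$ and $X\cup Y$ are in $\mathcal F$.
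\item[(ii)] If some member of $\mathcal F$ contains $i$ but not $j$, then some member contains $j$ but not $i$.
\end{itemize}
Fix an inclusion-minimal $X\in\mathcal F$.

Suppose first that no member of $\mathcal F$ splits $X$. By (ii), every $j\notin X$ lies in a member that misses a player of $X$, and that member is disjoint from $X$. By (i), the maximal members among those disjoint from $X$ are pairwise disjoint. Together with $X$ they form a partition of the first kind.

Suppose next that some $Y\in\mathcal F$ splits $X$. Then every $i\in X$ is missed by a member that splits $X$: if $i\notin Y$ take $Y$, and otherwise apply (ii) to $i$ and some $j\in X\setminus Y$. By (i) and the minimality of $X$, every member that splits $X$ contains $N\setminus X$. Consider the minimal members among those containing $N\setminus X$. Their complements are subsets of $X$ and cover $X$. By (i), the union of any two of these members is $N$, so their complements are pairwise disjoint. Together with $N\setminus X$, these complements form a partition of the second kind.
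\end{proof}

\noindent
The next proposition is the main step. It bounds the loss of any coalition by the pairwise numbers across its boundary.

\begin{proposition}\label{prop:key}
Let $\ell$ be a balanced loss function and let $\varnothing\neq T\neq N$. Then
\[
\ell(T)\leqslant(n-1)\,\theta,\qquad\text{where }\theta=\max\{s_{ij}\mid i\in T,\ j\notin T\}.
\]
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=1$ being vacuous. Take $\mu$ and $\mathcal P$ from Lemma \ref{lem:part}, let $k=|\mathcal P|$, and note that $\mu\leqslant\theta$. Complementing both $\ell$ and $T$ changes neither side of the asserted inequality. So we may assume that $\ell(P)=\mu$ for all $P\in\mathcal P$.

For every $P\in\mathcal P$ there is a coalition $Z_P\subseteq N$ with
\[
Z_P\cap P=T\cap P\qquad\text{and}\qquad\ell(Z_P)\leqslant(|P|-1)\,\theta .
\]
If $T$ splits $P$, this is the induction hypothesis applied to $\ell^P$ and $T\cap P$. Otherwise take $Z_P=\varnothing$ or $Z_P=N$. Adding up gives $\sum_P\ell(Z_P)\leqslant(n-k)\,\theta$. We distinguish two cases.

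If $Z_P\cup P=N$ for every $P$, then $T=\bigcap_PZ_P$. Hence $\ell(T)\leqslant\sum_P\ell(Z_P)\leqslant(n-k)\,\theta$.

Otherwise, at least one of the sets $Z_P\cup P$ is a non-empty proper coalition, so its loss is at least $\mu$. Submodularity gives, for every $P$,
\[
\ell(T\cap P)=\ell(Z_P\cap P)\leqslant\ell(Z_P)+\mu-\ell(Z_P\cup P).
\]
Since $T$ is the union of the sets $T\cap P$, we conclude that
\[
\ell(T)\leqslant\sum_{P\in\mathcal P}\ell(T\cap P)\leqslant(n-k)\,\theta+k\mu-\mu\leqslant(n-1)\,\theta .
\]
This completes the induction.
\end{proof}

\begin{theorem}\label{thm:main}
For every convex game $v$ with $n\geqslant2$ players,
\[
D\bigl(v,\mathcal N(v)\bigr)\leqslant n-1 .
\]
No value satisfies a smaller bound on all convex $n$-player games.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:known}, the losses at $\mathcal N(v)$ form a balanced loss function $\ell$. Let $\varnothing\neq S\neq N$. For $i\notin S$ and $j\in S$ we have $s_{ij}=s_{ji}\leqslant\ell(S)$. Proposition \ref{prop:key} with $T=N\setminus S$ gives $\ell(N\setminus S)\leqslant(n-1)\,\ell(S)$. The second assertion follows from Example \ref{ex:k}.
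\end{proof}

\noindent
For singletons and their complements, the theorem places the Nucleolus between the two vectors that define the Gately value, with a margin on either side:
\[
v_i+\frac{M_i-v_i}{n}\;\leqslant\;\mathcal N_i(v)\;\leqslant\;M_i-\frac{M_i-v_i}{n}.
\]
The linear bound depends on the equalities $s_{ij}=s_{ji}$. It fails if they hold only up to a fixed factor, however close to one.

\begin{example}
Partition $N$ into $S$ and $T$ and let $\varepsilon>0$. Put $\ell(\varnothing)=\ell(N)=0$, and $\ell(X)=1+\varepsilon\,|X\cap T|\,|S\setminus X|$ otherwise. This is the sum of the indicator of the non-empty proper coalitions and a directed cut function, so it is submodular. It is the loss function of $x=0$ in the convex game $-\ell$. All $s_{ij}$ equal $1$ or $1+\varepsilon$. Yet $d(S,x)=1+\varepsilon|S||T|$, which can be quadratic in $n$.
\end{example}

\paragraph{A characterisation}

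For $x\in C(v)$, the reduced game of \citet{DM1965} on $P$ is $X\mapsto x(X)-\ell_x^P(X)$, with $\ell_x^P$ as in (\ref{eq:red}). It is convex if $v$ is. A Core-selecting value $f$ is \emph{consistent} if it assigns to each reduced game at $f(v)$ the corresponding restriction of $f(v)$. Uniqueness in the next statement is the classical two-player argument, and Theorem \ref{thm:main} supplies existence.

\begin{corollary}
On convex games, the Nucleolus is the only consistent Core-selecting value whose disruption is at most $n-1$ in every game with $n\geqslant2$ players.
\end{corollary}

\begin{proof}
Reduction preserves the numbers $s_{ij}$, so the Nucleolus is consistent by Lemma \ref{lem:known}(c). Conversely, in the reduced game on $\{i,j\}$ the two players lose $s_{ij}$ and $s_{ji}$. The bound for two players forces these to be equal, and Lemma \ref{lem:known}(c) applies.
\end{proof}

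\subsection{The disruption of additive and marginalist values}

A value $f$ is \emph{additive} if $f(v+v')=f(v)+f(v')$. It is \emph{marginalist} if $f_i(v)$ depends only on the numbers $v(X+i)-v(X)$ for $X\subseteq N-i$. We impose these properties on convex games only, and we do not assume symmetry.

\begin{theorem}\label{thm:shapley}
Let $n\geqslant2$ and $\delta_n=\binom{n}{\lfloor n/2\rfloor}-1$.
\begin{enumerate}
\item The maximum of $D(v,\phi(v))$ over all convex games on $N$ is $\delta_n$.
\item If a value $f$ on the convex games on $N$ is additive or marginalist, then $\sup_vD(v,f(v))\geqslant\delta_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), every order gives $S$ at least $v(S)$. The orders in which $S$ comes last give it $v(S)+w(S)$. Hence $\ell_{\phi(v)}(S)\geqslant w(S)/\binom{n}{|S|}$, and $D(v,\phi(v))\leqslant\delta_n$.

For the reverse inequality fix $K\subseteq N$ with $|K|=\lfloor n/2\rfloor$, and let
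\begin{equation}\label{eq:bump}
v(X)=\binom{|X\cap K|}{2}+\binom{|X\setminus K|}{2}-\mathbf 1[X=K].
\end{equation}
Convexity is equivalent to $v(X+i+j)-v(X+i)-v(X+j)+v(X)\geqslant0$ for distinct $i,j\notin X$. The binomial terms contribute 1 to this difference if $i$ and $j$ are on the same side of $K$, and 0 otherwise. The last term contributes a negative amount, namely $-1$, only if $K=X$ or $K=X+i+j$. In both cases $i$ and $j$ are on the same side. So $v$ is convex, and $w(K)=1$.

The coalition $N\setminus K$ receives its own worth plus 1 in the orders in which $K$ comes first, and exactly its own worth in all other orders. Its loss at $\phi(v)$ is therefore $1/(1+\delta_n)$, which proves (a).

For (b), suppose that $D(v,f(v))\leqslant\delta<\infty$ for all convex $v$. Average $f$ over all relabellings of the players. The inequalities (\ref{eq:D}) are linear in $x$, so the average $\bar f$ satisfies the same bound. It is a symmetric Core selector, and it is additive or marginalist. By (a) it suffices to show that $\bar f=\phi$. We check that the arguments of \citet{Shapley1953} and \citet{Young1985} can be run within the convex games.

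Let $\bar f$ be additive. Symmetry and Core selection give $\bar f(cu_T)=\phi(cu_T)$ for $c\geqslant0$. Applying $\bar f$ to the identity $v+\sum_{\Delta_T<0}|\Delta_T|u_T=\sum_{\Delta_T>0}\Delta_Tu_T$ gives $\bar f(v)=\phi(v)$.

Let $\bar f$ be marginalist. For large $a$ we can write $v=z-\sum_Tc_Tu_T$, with $z=a\sum_Tu_T$ and all $c_T\geqslant0$. For every family $\mathcal J$ of non-empty coalitions, the game $z-\sum_{T\in\mathcal J}c_Tu_T$ is convex, being $v$ plus a non-negative combination of unanimity games. We show by induction on $|\mathcal J|$ that $\bar f=\phi$ on these games. If $i\notin T$ for some $T\in\mathcal J$, then deleting $T$ from $\mathcal J$ leaves the marginal contributions of $i$ unchanged, so $\bar f_i=\phi_i$. The remaining players are mutually symmetric, and efficiency determines their payoffs.
\end{proof}

\section{Monotonic values with small disruption}

A value $f$ is \emph{population monotonic} if $f_i(v|_R)\leqslant f_i(v)$ for all $i\in R\subseteq N$, where $v|_R$ is the subgame on $R$. Adding these inequalities over $R$ shows that such a value selects from the Core. A value is \emph{coalitionally monotonic} if $f_i(v')\geqslant f_i(v)$ for all $i\in S$ whenever the convex games $v$ and $v'$ differ only in that $v'(S)>v(S)$.

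On convex games the Shapley value has both properties \citep{Young1985,Sprumont1990}. The Nucleolus violates the second even for $S=N$ \citep{Hokari2000}. We now ask how much disruption these properties force.

\subsection{The cohesion value}

\begin{definition}
Let $v$ be convex. The \textbf{strength} of a coalition $B$ with $|B|\geqslant2$ is
\[
\sigma(B)=\min_{\mathcal P}\ \frac{v(B)-\sum_{A\in\mathcal P}v(A)}{|\mathcal P|-1}\;\geqslant0,
\]
where $\mathcal P$ ranges over the partitions of $B$ into at least two parts. The \textbf{cohesion value} is given by
\begin{equation}\label{eq:psi}
\psi_i(v)=v_i+\sum_{b=2}^n\frac1{b(b-1)}\,\max\{\sigma(B)\mid i\in B\subseteq N,\ |B|\geqslant b\}.
\end{equation}
Its \textbf{dual} is $\psi^\#(v)=-\psi(v^\#)$, where $v^\#$ is the convex game $v^\#(X)=v(N\setminus X)-v(N)$.
\end{definition}

\noindent
Strength extends the network notion of \citet{Cunningham1985}, and (\ref{eq:psi}) has the form of the folk solution for spanning tree problems \citep[see][]{BM2010}. The dual is closely related to the SD-prenucleolus, which \citet{AK2013} proved to be coalitionally monotonic on convex games. We expect that the two coincide on this class. We neither prove nor use this, and for $\psi^\#$ we claim only the bound on its disruption as new.

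Suppose that every coalition that forms receives a subsidy $t\geqslant0$. The players in $R$ can then earn
\[
V_t(R)=\max\Bigl\{\sum_{A\in\mathcal P}\bigl(v(A)+t\bigr)\Bigm|\mathcal P\text{ is a partition of }R\Bigr\},\qquad V_t(\varnothing)=0 .
\]
Call $B\neq\varnothing$ \emph{$t$-cohesive} if $V_t(B)=v(B)+t$, that is, if $|B|=1$ or $\sigma(B)\geqslant t$. Let $\mathcal P_t(R)$ be the family of maximal $t$-cohesive subsets of $R$. We call these the \emph{blocks} of $R$ and write $\kappa_t(R)$ for their number. The next lemma belongs to the theory of principal partitions \citep{Narayanan1991}.

\begin{lemma}\label{lem:blocks}
Let $v$ be convex, $R\subseteq N$ and $t\geqslant0$.
\begin{enumerate}
\item $\mathcal P_t(R)$ is a partition of $R$ that attains $V_t(R)$.
\item For $S\subseteq R$ we have $\kappa_t(S)=\sum_{B\in\mathcal P_t(R)}\kappa_t(S\cap B)$ and $V_t(S)=\sum_{B\in\mathcal P_t(R)}V_t(S\cap B)$.
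\item $V_t(R)=v(R)+\int_0^t\kappa_s(R)\,ds$ and $v(R)=\sum_{i\in R}v_i+\int_0^\infty\bigl(|R|-\kappa_s(R)\bigr)\,ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u(A)=v(A)+t$ for $A\neq\varnothing$, and take an optimal partition of $R$ with the fewest parts. Its parts are $t$-cohesive by optimality. Let $B\subseteq R$ be $t$-cohesive, and let $A_1,\dots,A_r$ be the parts that meet $B$. Applying convexity as these parts are added to $B$ one at a time gives
\[
u(B)+\sum_ju(A_j)\leqslant u\Bigl(\bigcup_jA_j\Bigr)+\sum_ju(B\cap A_j)\leqslant u\Bigl(\bigcup_jA_j\Bigr)+u(B).
\]
Merging $A_1,\dots,A_r$ thus preserves optimality, so $r=1$. This proves (a). Every $t$-cohesive subset of $S$ lies in one block of $R$, which gives (b).

As a function of $t$, $V_t(R)$ is a maximum of finitely many affine functions. By (a) its slope is $\kappa_t(R)$, except at finitely many points. It equals $v(R)$ at $t=0$, and it equals $\sum_{i\in R}v_i+t|R|$ for large $t$. This proves (c).
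\end{proof}

\begin{theorem}\label{thm:mono}
On convex games, $\psi$ is a population monotonic value and $\psi^\#$ is a coalitionally monotonic value. Both have disruption at most $n-1$ in every convex game with $n\geqslant2$ players.
\end{theorem}

\begin{proof}
Let $B_t(i)\in\mathcal P_t(N)$ be the block that contains $i$. The $b$-th maximum in (\ref{eq:psi}) is at least $t$ exactly when $|B_t(i)|\geqslant b$. Hence
\[
\psi_i(v)=v_i+\int_0^\infty\Bigl(1-\frac1{|B_t(i)|}\Bigr)\,dt .
\]
The integrands add up to $n-\kappa_t(N)$, so $\psi$ is efficient by Lemma \ref{lem:blocks}(c). Population monotonicity is immediate from (\ref{eq:psi}), since strengths are non-negative and $\sigma(B)$ depends only on $v|_B$.

To bound the disruption, let $x=\psi(v)$. Parts (b) and (c) of Lemma \ref{lem:blocks} give
\[
\ell_x(S)=\int_0^\infty\sum_{B\in\mathcal P_t(N)}h_t(S,B)\,dt,\qquad h_t(S,B)=\kappa_t(S\cap B)-\frac{|S\cap B|}{|B|}.
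\]
Put $T=N\setminus S$. If $S$ does not split $B$, then $h_t(S,B)=h_t(T,B)=0$. If it does, then $\kappa_t(S\cap B)\geqslant1$ and $\kappa_t(T\cap B)\leqslant|T\cap B|$, so
\[
h_t(S,B)\geqslant\frac{|T\cap B|}{|B|}\qquad\text{and}\qquad h_t(T,B)\leqslant(|B|-1)\,\frac{|T\cap B|}{|B|}.
\]
Thus $h_t(T,B)\leqslant(n-1)\,h_t(S,B)$ in every case, and $\ell_x(T)\leqslant(n-1)\,\ell_x(S)$.

The loss of $S$ at $\psi^\#(v)$ in $v$ equals the loss of $N\setminus S$ at $\psi(v^\#)$ in $v^\#$. So $\psi^\#$ satisfies the same bound.

Finally, raise $v(S)$ by $\varepsilon$ and let $i\in S$. If $S\neq N$, this raises only the worth of $N\setminus S$ in $v^\#$. No coalition containing $i$ gains strength in $v^\#$, so $\psi_i(v^\#)$ does not increase. If $S=N$, every non-empty coalition loses $\varepsilon$ in $v^\#$ and every strength rises by $\varepsilon$. Then $\psi_i(v^\#)$ changes by $-\varepsilon+(1-1/n)\varepsilon<0$. In both cases $\psi^\#_i(v)$ does not decrease.
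\end{proof}

\noindent
Formula (\ref{eq:psi}) also shows that both values are anonymous, continuous, and covariant under rescaling and the addition of additive games. The partitions $\mathcal P_t(N)$ and their breakpoints can be found by polynomially many submodular minimisations \citep{Narayanan1991,NKI2010}. So both values are computable in polynomial time from an oracle for $v$.

\subsection{Combining the two monotonicity properties}

The next construction pays out the Shapley value of the subsidised game $V_t$. It then recovers the subsidy by egalitarian charges, in the manner of \citet{DR1989}. We use the standard fact that $V_t$, the Dilworth truncation of $v+t$, is convex whenever $v$ is \citep[see][]{Fujishige2005,MSS2025}.

\begin{theorem}\label{thm:both}
There is an anonymous value $\xi$ on convex games that is population monotonic and coalitionally monotonic, and that gives every coalition $S$ with $w(S)>0$ at least
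\[
v(S)+\frac{w(S)}{8n^2(1+k^2)},\qquad\text{where }k=\Bigl\lfloor\log_2\frac{w(S)}n\Bigr\rfloor .
\]
In particular, if $v$ is convex and integer-valued, with total surplus $W=v(N)-\sum_iv_i\geqslant1$, then $D(v,\xi(v))\leqslant8n^2\bigl(1+\log_2^2(2nW)\bigr)$.
\end{theorem}

\begin{proof}
We first fix $t>0$ and construct a value $\xi^t$. Let $c(X)=V_t(X)-v(X)=\int_0^t\kappa_s(X)\,ds$. For $\lambda>0$, call $X$ \emph{optimal for $(R,\lambda)$} if it minimises $c(X)-\lambda|X|$ over $X\subseteq R$.

\medskip\noindent\emph{Step 1: Optimal sets.}
Let $B$ be $t$-cohesive and meet $X$. For $s\leqslant t$, the set $B$ lies in one member of $\mathcal P_s(X\cup B)$. So every member of this partition meets $X$, and hence contains a member of $\mathcal P_s(X)$. Thus $\kappa_s(X\cup B)\leqslant\kappa_s(X)$, and
\begin{equation}\label{eq:close}
c(X\cup B)\leqslant c(X).
\end{equation}
Consequently, every set that is optimal for $(R,\lambda)$ is a union of members of $\mathcal P_t(R)$.

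Let $X$ be optimal for $(R,\lambda)$, let $R'\supseteq R$, and let $Y$ be a union of members of $\mathcal P_t(R')$. Lemma \ref{lem:blocks}(b) gives $V_t(X\cup Y)+V_t(X\cap Y)=V_t(X)+V_t(Y)$. By convexity of $v$ and optimality of $X$,
\begin{equation}\label{eq:exch}
c(X\cup Y)-c(Y)\leqslant c(X)-c(X\cap Y)\leqslant\lambda\,|X\setminus Y| .
\end{equation}
If $Y$ is optimal for $(R',\lambda')$ with $\lambda'>\lambda$, this forces $X\subseteq Y$.

\medskip\noindent\emph{Step 2: The charges.}
Let $\pi_i(R)$ be the infimum of the $\lambda>0$ for which $i$ lies in some set that is optimal for $(R,\lambda)$. By Step 1, player $i$ lies in every optimal set if $\lambda>\pi_i(R)$, and in none if $\lambda<\pi_i(R)$. Each of these two properties survives small perturbations of the convex game $v$, so $\pi_i(R)$ is continuous in $v$. Step 1 also gives $\pi_i(R')\leqslant\pi_i(R)$ for $i\in R\subseteq R'$.

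As a function of $\lambda\geqslant 0$, the minimum of $c(X)-\lambda|X|$ over $X\subseteq R$ starts at zero. It has slope $-|\{i\in R\mid\pi_i(R)<\lambda\}|$ except at finitely many points, and it eventually equals $c(R)-\lambda|R|$. Hence $\sum_{i\in R}\pi_i(R)=c(R)$. Write $\pi_i=\pi_i(N)$. Since $c(X)\geqslant t$ for $X\neq\varnothing$, we have
\begin{equation}\label{eq:pi}
\pi_i\geqslant t/n\quad\text{for all }i\in N,\qquad\qquad\sum_{i\in X}\pi_i\leqslant c(X)\quad\text{for all }X\subseteq N.
\end{equation}
Define $\xi^t_i(v)=\phi_i(V_t)-\pi_i$. This is efficient, anonymous and continuous. It is population monotonic, because $V_t$ is convex and charges do not rise when players are added.

\medskip\noindent\emph{Step 3: Coalitional monotonicity.}
Let $v'$ arise by raising $v(S)$ by $\varepsilon$, let $i\in S$, and mark the objects of $v'$ by primes. Raising $v(S)$ lowers neither the strength of $S$ nor raises that of any other coalition. So once $S$ is a block of $N$, it remains one. All games between $v$ and $v'$ are convex, and by continuity it suffices to treat two cases.

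First, suppose that $S$ is a block of $N$ in neither game. Then $V'_t(N)=V_t(N)$, and each of $\mathcal P_t(N)$ and $\mathcal P'_t(N)$ attains this maximum in both games. Each therefore refines the other, and they coincide. Only supersets of $S$ change their worth in $V_t$, and they gain, so $\phi_i(V'_t)\geqslant\phi_i(V_t)$. Among unions of blocks, $c$ can change only at $S$, where it falls. So every new optimal set is either $S$ or an old optimal set, and $\pi'_i\leqslant\pi_i$.

Second, suppose that $S$ is a block of $N$ in both games. The other blocks are those of $N\setminus S$, and they are unchanged. Now $S$ is a block of each of its supersets, so $V'_t=V_t+\varepsilon u_S$ and $\phi_i$ rises by $\varepsilon/|S|$. Take $\lambda>\pi_i$ and $\lambda'=\lambda+\varepsilon/|S|$. Let $X$ be optimal for $(N,\lambda)$ in $v$, so that $S\subseteq X$. Let $Y$ be optimal for $(N,\lambda')$ in $v'$. If $i\notin Y$, then $Y\cap S=\varnothing$, and (\ref{eq:exch}) gives
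\[
c'(X\cup Y)-c'(Y)\leqslant\lambda\,|X\setminus Y|+\varepsilon\leqslant\lambda'\,|X\setminus Y| .
\]
So $X\cup Y$ is optimal as well. Either way $i$ lies in an optimal set, and $\pi'_i\leqslant\pi_i+\varepsilon/|S|$. In both cases $\xi^t_i(v')\geqslant\xi^t_i(v)$.

\medskip\noindent\emph{Step 4: Averaging over subsidies.}
Let $\xi=\sum_{j\in\mathbb Z}p_j\,\xi^{2^j}$, where the weights $p_j$ are proportional to $1/(1+j^2)$ and add up to one. Then $p_j>1/(4(1+j^2))$. The series converges because every $\xi^t(v)$ is in the Core, and $\xi$ inherits anonymity and both monotonicity properties.

Let $w(S)>0$ and $t=2^k$, so that $w(S)/(2n)<t\leqslant w(S)/n$. By Lemma \ref{lem:blocks}(c),
\[
w(S)=\int_0^\infty\bigl(\kappa_s(S)+\kappa_s(N\setminus S)-\kappa_s(N)\bigr)\,ds .
\]
The integrand is at most $n-1$. If $S$ split no member of $\mathcal P_t(N)$, the integrand would vanish for $s\geqslant t$, giving $w(S)\leqslant(n-1)t<w(S)$. So $S$ splits some $B\in\mathcal P_t(N)$. Using $\phi(V_t)\in C(V_t)$, then (\ref{eq:close}), then (\ref{eq:pi}), we find that the loss of $S$ at $\xi^t(v)$ is at least
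\[
c(S)-\sum_{i\in S}\pi_i\;\geqslant\;c(S\cup B)-\sum_{i\in S}\pi_i\;\geqslant\;\sum_{i\in B\setminus S}\pi_i\;\geqslant\;\frac tn\;>\;\frac{w(S)}{2n^2}.
\]
The other terms of the average contribute non-negative losses, so multiplying by $p_k$ proves the guarantee. In an integer game $1\leqslant w(S)\leqslant W$, and hence $|k|\leqslant\log_2(2nW)$.
\end{proof}

\noindent
The game (\ref{eq:bump}) is integer-valued with $W\leqslant n^2$. On it, $\xi$ has disruption $O(n^2\log^2n)$, while that of the Shapley value is exponential. However, $\xi$ depends on the unit of account. We do not know whether the two monotonicity properties together allow a bound that is polynomial in $n$ alone.

\section{The scope of the bound}

\subsection{The Nucleolus of exact games}

By Section 3, every exact game has an allocation with disruption at most $n-1$. The Nucleolus need not come close to this, so Theorem \ref{thm:main} does not follow from the geometry of a general Core.

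\begin{proposition}
For every $k\geqslant1$ there is an exact game $v$ with $4k$ players such that $D(v,\mathcal N(v))\geqslant2^k-1$.
\end{proposition}

\begin{proof}
Take four players for each level $a=1,\dots,k$. Let $K$ be the set of payoff vectors in which the first two players of level $a$ each receive $y_a$ and the other two each receive $-y_a$, subject to
\[
y_a\geqslant2y_{a-1}\quad(a=1,\dots,k),\qquad y_0=0,\qquad y_k\leqslant2^k .
\]
Define $v(S)=\min_{x\in K}x(S)$. The equalities within a level say that certain pairs receive zero in total. The quantity $y_a-2y_{a-1}$ is the payoff of a coalition, and $-y_k$ is the payoff of a player. Given $x(N)=0$, every condition defining $K$ is therefore expressed by lower bounds on coalitional payoffs. Hence $C(v)=K$ and $v$ is exact.

In the coordinates $p_a=2^{-a}(y_a-2y_{a-1})$, the set $K$ is the simplex with vertices $e_0=0,e_1,\dots,e_k$. The weight of $e_0$ is $p_0=1-\sum_{a\geqslant1}p_a=1-2^{-k}y_k$. Every coalition has payoff $\sum_{a\geqslant 1}c_a2^ap_a$ with integer coefficients $c_a$. Call the coalition \emph{active} if some $c_a\neq0$. Inactive coalitions have zero loss throughout the Core.

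Consider the point with $p_a=2^{-a}$ for $a\geqslant1$. The loss of a coalition at this point is a weighted average of its non-negative losses at the vertices. For an active coalition, let $a$ be the largest index with $c_a\neq0$. If $c_a>0$, its loss at $e_a$ is at least $2^a$, and $e_a$ has weight $2^{-a}$. If $c_a<0$, its loss is at least $2^a$ at each of $e_0,e_{a+1},\dots,e_k$, and these have total weight $2^{-a}$. So every active coalition has loss at least 1 at this point.

The Nucleolus lies in the Core, so by its lexicographic definition it also gives every active coalition a loss of at least 1. The coalition with payoff $y_a-2y_{a-1}$ has loss $2^ap_a$. Hence $p_a\geqslant2^{-a}$ at the Nucleolus for all $a\geqslant 1$, and $p_0\leqslant2^{-k}$. A player with payoff $-y_k$ then has loss $2^kp_0\leqslant1$, while her joint surplus with the others is $2^k$.
\end{proof}

\subsection{Minimising disruption game by game}

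The Nucleolus of a convex game is computable in polynomial time from an oracle for $v$ \citep{FKK2001,MSS2025}. The same cannot hold for a rule that minimises $D(v,x)$ in each game. The proof uses the hidden-set method of \citet{SF2011}.

\begin{theorem}
Let $n$ be even. Consider a possibly randomised procedure that inspects at most $Q\geqslant1$ worths of a convex $n$-player game and returns an allocation. There is a convex game that admits an allocation with disruption at most $3$, but on which the procedure, with probability at least $3/8$, returns an allocation with disruption at least $\frac12\sqrt{n/\ln(8Q)}$.
\end{theorem}

\begin{proof}
Let $m=n/2$ and $\beta=\sqrt{n\ln(8Q)}$. For $R\subseteq N$ with $|R|=m$, define
\[
v^0(X)=-\min\{|X|,\,n-|X|\},\qquad v^R(X)=-\min\{|X|,\,n-|X|,\,\beta+|X\triangle R|\}.
\]
The game $v^0$ is a convex function of $|X|$, so it is convex. Next, $-v^R(X)$ is the minimum of $\gamma(Y)+|X\triangle Y|$ over the chain $Y\in\{\varnothing,R,N\}$, where $\gamma(R)=\beta$ and $\gamma(\varnothing)=\gamma(N)=0$. Since $|X\triangle Y|$ is jointly submodular in $(X,Y)$, the game $v^R$ is convex too. Moreover,
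\[
C(v^R)=\{y\mid y(N)=0,\ |y_i|\leqslant1\text{ for all }i,\ y(R)\geqslant-\beta\}.
\]
Indeed, the Core conditions imply these constraints, and these constraints imply $y(X)\geqslant-\gamma(Y)-|X\triangle Y|$ for each $Y$ in the chain.

Let $x^*$ equal $\frac12$ on $R$ and $-\frac12$ elsewhere. For $y\in C(v^R)$, the allocation $x^*+(x^*-y)/3$ has coordinates in $[-1,1]$ and gives $R$ at least $m/3$. So $D(v^R,x^*)\leqslant3$ by Lemma \ref{lem:geo}.

Now draw $R$ uniformly. If $v^R(X)\neq v^0(X)$, then $\beta+|X\triangle R|<m$, that is, $|X\cap R|>|X|/2+\beta/2$. For a fixed $X$, this has probability at most $e^{-\beta^2/n}=1/(8Q)$, by the inequality of \citet{Hoeffding1963} for sampling without replacement.

Fix the random choices of the procedure, and let $x$ be its output on $v^0$. With probability at least $7/8$ it sees the same worths in $v^R$, and so also returns $x$. Since $x(N)=0$, we have $x(R)\leqslant0$ with probability at least $1/2$. When both events occur, $R$ loses at most $\beta$ and $N\setminus R$ loses at least $m$, so $D(v^R,x)\geqslant m/\beta$. Averaging over the random choices yields a single $R$ with the asserted property.
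\end{proof}

\noindent
In particular, a procedure that computes the Disruption Nucleolus of convex games with success probability $2/3$ must, for even $n$, inspect at least $e^{n/36}/8$ worths in the worst case.

\end{document}
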